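\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Li}{\mathfrak{L}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fj}{\mathfrak{j}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HJC}{H_{\mathrm{JC}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\ad}{ad}
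\DeclareMathOperator{\tr}{tr}

\title[Controllability and control times of the JC dynamics]
{Controllability and control times of the Jaynes-Cummings dynamics
at every nonzero coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Jaynes-Cummings model with one scalar control acting linearly
on the bosonic mode. We prove that it is approximately controllable if and
only if the coupling constant is nonzero, for any detuning and even with
two-valued controls. This is a case of a necessary and sufficient criterion for
a finite-level system linearly coupled to finitely many driven modes with
distinct positive frequencies.

For the Jaynes-Cummings model with nonzero coupling we also bound the
worst-case time needed to prepare from the vacuum, with a fixed small error,
a state with at most $N$ excitations. It is of order $\sqrt N$ for unrestricted
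controls. For controls in $[-c,c]$ it lies between $N^{3/4}$ and $N$, up to
logarithmic factors.
\end{abstract}

\maketitle

\section{Introduction}

The Jaynes-Cummings (JC) model \cite{JC} describes the exchange of excitations
between a two-level atom and one mode of a cavity. Often only the mode is
accessible, and one acts on it by a classical field of adjustable amplitude
$u(t)$. An oscillator driven in this way is not controllable \cite{MR}. Any
control over the joint system must therefore come from the coupling $g$ between
atom and mode. Two questions arise: for which $g$ can every state be
approximately reached, and how long does it take?

Pinna and Panati \cite{PP} proved approximate controllability in the nearly
resonant regime, with $u\in[0,c]$, for all $g$ outside an explicit countable set
$S_*$. At the points of $S_*$ certain levels or spectral gaps coincide, which
prevents their use of the criterion of \cite{BCCS}. Liang et al.\ \cite{Liang}
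later obtained controllability on the unitary group for almost every choice of
the parameters, by studying eigenvalue intersections. The Rabi model is likewise
known to be controllable for almost every $g$ \cite{BMPS}. The results on
several atoms, levels or cavities in \cite{KZS,HoK,HeK} use several controls,
some of which act on the atoms. A recent criterion of Lonigro \cite{Lo} needs no
information on the gaps, but concerns controls of rank one. As for control
times, the constructions in \cite{LE,MM} act directly on the atom; see
\cite{Rojan} for a numerical study.

In Theorem~\ref{thm:JC} we replace $S_*$ by $\{0\}$, which is optimal. The
detuning is arbitrary, two values of the control suffice, and finitely many
states can be steered at once. Theorem~\ref{thm:general} decides
controllability, by conditions on finitely many matrices, for any finite-level
system linearly coupled to finitely many modes, provided the frequencies are
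positive and distinct and the drive reaches every mode. We then return to the JC
model with $g\neq0$, and study the worst-case time for preparing a state with at
most $N$ excitations. For unrestricted controls, Theorem~\ref{thm:free}
determines it within a factor which tends to $\pi/2$ for large $N$ and small
error. For $|u|\le c$ and fixed error, Theorem~\ref{thm:bounded} shows that a
time almost linear in $N$ suffices, also when $g\in S_*\setminus\{0\}$, and that
a time of order $(N/\log N)^{3/4}$ is necessary. Thus a bound on the amplitude
changes the exponent.

Several tools are borrowed. To pass from commutators to propagators we combine
recurrence \cite{BB,Ke}, the commutator method of \cite{LB}, and the polynomial
interpolation of \cite{ABC}; the work specific to our setting is the computation
of the Lie algebra. The upper bound in Theorem~\ref{thm:free} is the algorithm
of Law and Eberly \cite{LE}, whose atomic pulses we simulate by conjugating with
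strong short pulses, in the manner of \cite{DN}. The lower bound in
Theorem~\ref{thm:bounded} counts reachable states by means of a random product
formula like that of \cite{Ca}. The upper bound alternates level-dependent
phases with displacements, an idea used for the dispersive model in \cite{Kra}.
Here the phases have to be produced by a bounded drive of the mode, and in the
presence of resonances.

We do not determine the exact exponent for bounded controls. Moreover, our upper
bound for them uses both signs of $u$. For $u\in[0,c]$ we obtain only
controllability and the lower bound on the time.

\section{The Jaynes-Cummings model}

\subsection{Definition of the model}
Let $\Hi=L^2(\R)\otimes\C^2$. We write $X,P$ for position and momentum,
$a=(X+\iu P)/\sqrt2$, and $\ket n$ for the Hermite functions. The Pauli matrices
are $\sigma_x,\sigma_y,\sigma_z$, with $\sigma_ze_{\pm1}=\pm e_{\pm1}$, and
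$\sigma=(\sigma_x-\iu\sigma_y)/2$. For $\omega>0$ and $\Omega,g\in\R$ let
\begin{equation}\label{JC}
\HJC=\frac\omega2(X^2+P^2)+\frac\Omega2\sigma_z
+\frac g{\sqrt2}(X\sigma_x-P\sigma_y).
\end{equation}
With $\Delta=\Omega-\omega$, one has $\HJC=\omega C+K$, where
\[
C=a^\dagger a+\sigma^\dagger\sigma,\qquad
K=\frac\Delta2\sigma_z+g(a\sigma^\dagger+a^\dagger\sigma),\qquad [C,K]=0 .
\]
The operator $C$ counts the excitations. Its kernel is spanned by the
\emph{vacuum} $\Psi_0=\ket0\otimes e_{-1}$. We denote by $\Hi_{\le N}$ the
spectral subspace $\{C\le N\}$, which has dimension $2N+1$.

\subsection{Spectrum of the JC Hamiltonian}
Let $g>0$ and $n\ge1$. In the basis $\ket{n-1}\otimes e_1$,
$\ket n\otimes e_{-1}$ of $\ker(C-n)$, the matrix of $K$ is
$\frac\Delta2\sigma_z+g\sqrt n\,\sigma_x$. The eigenvalues of $\HJC$ on this
space are therefore
\[
E_{n,\pm}=\omega n\pm f_n,\qquad f_n=\sqrt{\Delta^2/4+g^2n}.
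\]
(Our index $n$ exceeds that of \cite{PP} by one.) The normalized eigenvectors
can be chosen so that
$\ket{n,\pm}=2^{-1/2}(\ket n\otimes e_{-1}\pm\ket{n-1}\otimes e_1)+O(n^{-1/2})$.
Hence, as $n\to\infty$,
\begin{equation}\label{elements}
\bra{n,\mu}a\ket{n+1,\nu}=\delta_{\mu\nu}\sqrt n+O(1),\qquad
\gamma_n:=\bra{n+1,+}\sigma^\dagger\ket{n,-}\to\tfrac12 .
\end{equation}

\section{General setting and main results}

\subsection{General setting}
Let $m\ge1$ and $d\ge2$, and let $M_d$ be the algebra of complex $d\times d$
matrices. On $L^2(\R^m)\otimes\C^d$, with annihilation operators
$a_1,\dots,a_m$, we consider
\begin{equation}\label{system}
\iu\partial_t\psi=(H+u(t)B)\psi,\qquad u(t)\in U\subset\R,
\end{equation}
where
\[
H=H_f+S+\sum_{k=1}^m(a_k^\dagger L_k+a_kL_k^\dagger),\quad
H_f=\sum_{k=1}^m\omega_ka_k^\dagger a_k,\quad
B=\sum_{k=1}^m(b_ka_k^\dagger+\bar b_ka_k),
\]
with $S=S^\dagger\in M_d$, $L_k\in M_d$ and $b_k\in\C$.

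\begin{assumption}\label{ass}
The $\omega_k$ are positive and pairwise distinct, all $b_k$ are nonzero, and
$U$ has at least two elements.
\end{assumption}

For constant $u$, the operator $H+uB$ is an infinitesimally small perturbation
of $H_f$, so it is self-adjoint with compact resolvent. A piecewise constant
control $u:[0,t]\to U$ thus defines a unitary propagator $\Upsilon_t^u$.

\begin{dfn}
The system \eqref{system} is \textbf{approximately controllable} if, for every
unit vector $\Psi$, the vectors $\Upsilon^u_t\Psi$ are dense in the unit sphere.
It is \textbf{simultaneously approximately controllable} if the operators
$\Upsilon^u_t$ are strongly dense in the unitary group.
\end{dfn}

\begin{dfn}
The system \textbf{splits} if there are a partition
$\{1,\dots,m\}=I_1\sqcup I_2$ and a unitary identification
$\C^d=\C^{d_1}\otimes\C^{d_2}$, with $d_j\ge2$ whenever $I_j=\emptyset$, such that
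\[
S=S_1\otimes\1+\1\otimes S_2,\qquad
L_k\in M_{d_1}\otimes\1\ \ (k\in I_1),\qquad
L_k\in\1\otimes M_{d_2}\ \ (k\in I_2),
\]
with $S_1,S_2$ Hermitian. In other words, it consists of two non-interacting parts.
\end{dfn}

\subsection{Statement of the results}
The controlled JC dynamics is
\begin{equation}\label{cJC}
\iu\partial_t\psi=(\HJC+u(t)B)\psi,\qquad u(t)\in U,\qquad
B=X\ \text{ or }\ B=P .
\end{equation}
In all the statements, $\omega>0$ and $\Omega\in\R$ are arbitrary.

\begin{thm}[Controllability at every nonzero coupling]\label{thm:JC}
Let $U$ have at least two elements. If $g\ne0$, then \eqref{cJC} is
simultaneously approximately controllable. If $g=0$, it is not approximately
controllable.
\end{thm}

\begin{thm}[Characterization of the controllable models]\label{thm:general}
Under Assumption~\ref{ass}, the following are equivalent:
\begin{enumerate}
\item[(a)] the system \eqref{system} is approximately controllable;
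\item[(b)] it is simultaneously approximately controllable;
\item[(c)] it does not split, and only scalar matrices commute with all of
$S,L_k,L_k^\dagger$, $1\le k\le m$.
\end{enumerate}
For $m=1$, the second condition in {\rm(c)} implies the first.
\end{thm}

For the system \eqref{cJC}, let $T_U(N,\eps)$ be the infimum of the $T$ with the
following property: for every unit vector $\Psi\in\Hi_{\le N}$ there are
$t\le T$ and a piecewise constant $u:[0,t]\to U$ with
$\norm{\Upsilon^u_t\Psi_0-\Psi}<\eps$.

\begin{thm}[Control time for unrestricted controls]\label{thm:free}
Let $g\neq0$. For all $N\ge1$ and $0<\eps<1/2$,
\[
\frac{2(1-2\eps)\sqrt N-2}{|g|}\ \le\ T_\R(N,\eps)\ \le\ \frac{\pi\sqrt N}{|g|}.
\]
\end{thm}

\begin{thm}[Control time for bounded controls]\label{thm:bounded}
Let $g\ne0$, $c>0$ and $0<\eps<1$. There are $k_1,k_2>0$, depending on
$\omega,\Omega,g,c,\eps$, such that for all sufficiently large $N$
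\[
k_1\Big(\frac N{\log N}\Big)^{3/4}\ \le\ T_{[-c,c]}(N,\eps)\ \le\
k_2\,N(\log N)^{46}.
\]
\end{thm}

We have not optimized the power of the logarithm. By time reversal
(Section~\ref{sec:prelim}), doubling the upper bounds gives times sufficient to
connect any two unit vectors of $\Hi_{\le N}$ with error $2\eps$.

The proof of Theorem~\ref{thm:general} consists in showing that $H$ and $B$
generate, as a Lie algebra, all polynomials in $a_k,a_k^\dagger$ with matrix
coefficients. Theorem~\ref{thm:JC} is a special case. The other two theorems
rest on a change of frame which moves the control from the mode to the atom.

\section{Proof of Theorems \ref{thm:JC} and \ref{thm:general}}

\subsection{Preliminaries}
Let $\mathcal D$ be the algebraic span of the Hermite functions tensored with
$\C^d$. Let $\mathcal A$ be the algebra of polynomials in the $a_k,a_k^\dagger$
with coefficients in $M_d$, acting on $\mathcal D$. We denote by
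$\Li\subset\mathcal A$ the complex Lie algebra generated by $H$ and $B$. It is
closed under the formal adjoint $\dagger$.

\begin{lemma}\label{lem:group}
If $\Li=\mathcal A$, then \eqref{system} is simultaneously approximately
controllable.
\end{lemma}

\begin{proof}
Let $\Gr$ be the strong closure of the set of propagators in the unitary group.
It is closed under products. Take $u_1\ne u_2$ in $U$ and put
$Z_j=-\iu(H+u_jB)$. Since $Z_j$ has an orthonormal basis of eigenvectors,
Dirichlet's approximation theorem gives $t_n\to\infty$ with $e^{t_nZ_j}\to\1$
strongly. Hence $e^{sZ_j}\in\Gr$ for negative $s$ as well.

For $\psi\in\mathcal D$, the vector $e^{sZ_j}\psi$ has a Taylor expansion of
every order at $s=0$, with coefficients in $\mathcal D$. By unitarity, the same
holds for finite products of the $e^{\pm sZ_j}$, and the expansion is the
product of the formal series. So, if $Z$ is an iterated commutator of length $p$
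in $Z_1,Z_2$, the corresponding group commutator and its inverse map $\psi$ to
$\psi\pm s^pZ\psi+O(s^{p+1})$. Reparametrizing and multiplying, we find for each
$Z$ in the real Lie algebra $\Li_0$ generated by $Z_1,Z_2$ a family
$\Gamma(t)\in\Gr$ such that
\begin{equation}\label{tangent}
\Gamma(t)\psi=\psi+tZ\psi+o(t)\qquad(t\downarrow0,\ \psi\in\mathcal D).
\end{equation}
Since $\Li_0+\iu\Li_0=\Li=\mathcal A$, every skew-symmetric element of
$\mathcal A$ lies in $\Li_0$.

Let $E\subset\mathcal D$ be the subspace with at most $n$ quanta in each mode.
The polynomial $\Pi=\prod_k\prod_{i=1}^n(1-a_k^\dagger a_k/i)$ acts on $E$ as the
projection on the states with no quanta. For multi-indices
$j,l\in\{0,\dots,n\}^m$, the polynomial $(j!\,l!)^{-1/2}(a^\dagger)^j\Pi a^l$
then acts on $E$ as $\ket j\bra l$. Thus every skew-Hermitian operator $F$ on
$E$ is the restriction of some $Z\in\Li_0$. As $E$ is finite-dimensional,
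telescoping and \eqref{tangent} give
\[
\norm{\Gamma(1/q)^q|_E-e^F}\le q\,\norm{\Gamma(1/q)|_E-e^{F/q}}\to0
\qquad(q\to\infty).
\]
Any two finite orthonormal families of equal length can be approximated by
orthonormal families in some $E$, and these are related by some $e^F$. So $\Gr$
is the whole unitary group.
\end{proof}

\subsection{Computation of the Lie algebra}

\begin{lemma}\label{lem:Lie}
Assumption~\ref{ass} and condition {\rm(c)} imply $\Li=\mathcal A$.
\end{lemma}

\begin{proof}
We use the standard fact that a $\dagger$-closed complex Lie algebra of matrices
is the direct sum of its centre and of $\dagger$-closed simple ideals. If the
centre is $\C\1$, each ideal containing $\1$ is the sum of $\C\1$ and of some of
these simple ideals.

Let $\mathcal Z$ be the span of the $a_k,a_k^\dagger$. Let $\mathcal Q$ be the
finite-dimensional space spanned by $H_f$ and by the elements of $\mathcal A$ of
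degree at most one. Put
\[
\mathcal V=\Li\cap\mathcal Q,\qquad \fk=\Li\cap M_d,\qquad
\fn=\{M\in M_d:[M,\mathcal V]\subset\mathcal V\}.
\]
Then $\fn$ is a $\dagger$-closed Lie algebra, and $\fk$ is an ideal of $\fn$.

\smallskip
\emph{Step 1: $L_k,L_k^\dagger\in\fn$ and $\1\in\fk$.}
Suppose that $z+M\in\mathcal V$, with $z=z^\dagger\in\mathcal Z$ and
$M=M^\dagger\in M_d$. On $\mathcal Q$ the map $\ad z$ is nilpotent, $\ad M$ is
diagonalizable, and the two commute. By the Jordan decomposition, both are
polynomials in $\ad(z+M)$, so both preserve $\mathcal V$. In particular
$M\in\fn$, and $\mathcal V$ contains $\iu[H,z]=\iu[H_f,z]+M'$, which is again of
the form just considered.

Starting from $z=B$, we see that $\ad z$ preserves $\mathcal V$ for every
$z=(\iu\ad H_f)^jB$. These elements span $\mathcal Z$, because the numbers
$\pm\omega_k$ are distinct and $b_k\ne0$. Therefore
\begin{equation}\label{aL}
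[a_k,H]=\omega_ka_k+L_k\in\mathcal V .
\end{equation}
Applying the above to the symmetric and skew-symmetric parts of \eqref{aL}, we
get $L_k,L_k^\dagger\in\fn$. Commuting \eqref{aL} with $a_k^\dagger$, we get
$\1\in\fk$.

\smallskip
\emph{Step 2: $L_k\in\fk$, $\mathcal Z\subset\Li$, and $\fk$ has centre $\C\1$.}
Let $M$ be Hermitian and central in $\fn$. Then $[M,S]=[M,H]\in\fk\subset\fn$,
so $[M,[M,S]]=0$. As $\ad M$ is diagonalizable, $[M,S]=0$, and $M$ is scalar by
(c). Hence $\fn$ and its ideal $\fk$ have centre $\C\1$, and $\fn/\fk$ has zero
centre. By \eqref{aL}, $[\fn,L_k]\subset\fk$. It follows that $L_k\in\fk$, and
then that $a_k,a_k^\dagger\in\Li$.

\smallskip
\emph{Step 3: separation of the terms of $H$.}
Average $H$ under conjugation by the compact group generated by the $e^{\iu M}$,
$M=M^\dagger\in\fk$. This group preserves $\mathcal V$ and $\fk$. The average of
$L_k$ is central in $\fk$, hence scalar. Since $\mathcal Z\subset\Li$, we obtain
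$H'=H_f+S'\in\Li$, with $S'$ a Hermitian matrix commuting with $\fk$.

Let $\fj_k$ be the space of those $M\in M_d$ for which there is $R\in M_d$ with
\[
a_kM+R\in\Li,\qquad [S',R]=-\omega_kR .
\]
Commuting with $a_k^\dagger$ shows that $\fj_k\subset\fk$. If $M=0$, then
$R\in\fk$ commutes with $S'$, so $R=0$. Thus $R=R(M)$ is a linear function of
$M$. Commuting with $A\in\fk$, we find that $\fj_k$ is an ideal of $\fk$ and that
\begin{equation}\label{equiv}
R([A,M])=[A,R(M)] .
\end{equation}
Since $\1\in\fj_k$, we have $\fj_k=\C\1\oplus\fs_k$, with $\fs_k$ a sum of
$\dagger$-closed simple ideals. Moreover $L_k^\dagger\in\fj_k$. Indeed, $\ad H'$
is diagonalizable on $\mathcal Q$ and preserves $\mathcal V$, and the component
of $H$ with eigenvalue $-\omega_k$ has the form $a_kL_k^\dagger+R$.

We claim that $R(M)=0$ for all $M\in\fj_k$. It suffices to treat Hermitian $M$.
By \eqref{equiv} with $A=M$, the matrices $R=R(M)$ and $R^\dagger$ commute with
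$M$. Therefore
\[
A:=[a_kM+R,\ a_k^\dagger M+R^\dagger]=M^2+[R,R^\dagger]
\]
belongs to $\fk$ and commutes with $M$. By \eqref{equiv} it commutes with $R$,
that is, $[[R,R^\dagger],R]=0$. Then
$\tr([R,R^\dagger]^2)=\tr([[R,R^\dagger],R]R^\dagger)=0$, so $R$ is normal.
Finally,
\[
-\omega_k\tr(RR^\dagger)=\tr([S',R]R^\dagger)=\tr(S'[R,R^\dagger])=0,
\]
which proves the claim.

Consequently $\fj_k=\{M:a_kM\in\Li\}$, and $a_k^\dagger\fj_k\subset\Li$ by taking
adjoints. Subtracting $H'$ and the interaction terms from $H$ gives
$S-S'\in\fk$. Hence $[S,\fj_k]\subset\fj_k$.

\smallskip
\emph{Step 4: $\fj_k=M_d$ for all $k$.}
From $[a_kM,a_kM']=a_k^2[M,M']$ and $[\fs_k,\fs_k]=\fs_k$ we get
$a_k^2\fs_k\subset\Li$. The identity $[a_k^2M,a_k^\dagger M]=2a_kM^2$ now shows
that $M^2\in\fj_k$ for $M\in\fs_k$. So $\fj_k$ is closed under anticommutators
as well as commutators. It is thus a unital associative $\dagger$-algebra with
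trivial centre, and is unitarily equivalent to $M_{r_k}\otimes\1$ for some $r_k$.
Here $r_k\ge2$, since a scalar $L_k$ would give a splitting with $I_2=\{k\}$ and
$d_2=1$. Each $\fs_k$ is therefore a simple ideal of $\fk$, and any two of the
$\fj_k$ either coincide or commute.

Write $\C^d=\C^{r_1}\otimes\C^{d/r_1}$ with $\fj_1=M_{r_1}\otimes\1$. The
derivation $\ad S$ of $\fj_1$ is inner, so $S=S_1\otimes\1+\1\otimes S_2$. Let
$I_1=\{k:\fj_k=\fj_1\}$, and let $I_2$ be its complement. These data define a
splitting, unless $r_1=d$ and $I_2=\emptyset$.

\smallskip
\emph{Step 5: conclusion.}
We now know that $M_d\subset\Li$ and $zM_d\subset\Li$ for $z\in\mathcal Z$. For a
scalar polynomial $w$, the set $\{M:wM\in\Li\}$ is a Lie ideal of $M_d$. If it
contains the matrix unit $E_{12}$, it contains all traceless matrices. Since
$[zE_{11},wE_{12}]=zwE_{12}$, induction on the degree shows that this is the case
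for every $w$. Then
\[
[a_1,w]E_{11}=[a_1E_{12},wE_{21}]-wa_1(E_{11}-E_{22})\in\Li .
\]
Every scalar polynomial has the form $[a_1,w]$, so $\Li=\mathcal A$.
\end{proof}

\subsection{End of the proofs}
Lemmas~\ref{lem:group} and~\ref{lem:Lie} give (c)$\Rightarrow$(b), and
(b)$\Rightarrow$(a) is immediate. If the system splits, the propagators preserve
the closed proper set of product states of its two parts. If a non-scalar matrix
commutes with $S,L_k,L_k^\dagger$, then so does a nontrivial orthogonal
projection, and this projection commutes with all the propagators. Hence
(a)$\Rightarrow$(c).

A splitting with, say, $I_2=\emptyset$ violates the second condition in (c): take
$\1\otimes M$ with $M$ non-scalar and commuting with $S_2$. This gives the
assertion on $m=1$, and completes the proof of Theorem~\ref{thm:general}.
Theorem~\ref{thm:JC} is the case $m=1$, $L_1=g\sigma$,
$S=(\omega+\Omega\sigma_z)/2$, with $b_1=1/\sqrt2$ or $b_1=\iu/\sqrt2$. \qed

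\begin{rmk}
Condition (c) is easily checked in other models.
\begin{enumerate}
\item The Rabi model, $L_1=g\sigma_x$ and $S=\Omega\sigma_z/2$, is controllable if
and only if $g\Omega\ne0$.
\item For several atoms in one cavity, let $L_1=\sum_jg_j\sigma^{(j)}$ with
$g_j>0$, and $S=\sum_j\Omega_j\sigma_z^{(j)}/2$. The system is controllable if and
only if the pairs $(\Omega_j,g_j)$ are distinct. If they are, $\ad S$ and
$\ad[L_1^\dagger,L_1]$ separate the summands of $L_1$. Otherwise, the exchange of
two atoms is a symmetry.
\item Consider an open chain of JC cavities, with nonzero real couplings and
nearest-neighbour hoppings, and with a positive definite one-photon Hamiltonian.
It is controllable by one drive on the first cavity. Indeed, a Jacobi matrix has
simple spectrum, and its eigenvectors $v_k$ satisfy $v_k(1)\ne0$, so
Assumption~\ref{ass} holds for the normal modes. The operators
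$L_k=\sum_jv_k(j)g_j\sigma^{(j)}$ span all the $\sigma^{(j)}$, and
$[L_k,L_l^\dagger]\ne0$ for all $k,l$. This gives (c).
\end{enumerate}
\end{rmk}

\section{Proof of Theorem \ref{thm:free}}

\subsection{Preliminaries}\label{sec:prelim}
From now on $H=\HJC$. Conjugation by $e^{\iu\pi C/2}$ maps $X$ to $P$ and fixes
$H$. Conjugation by $-\sigma_z$ changes the sign of $g$. Both unitaries fix
$\Psi_0$ and preserve $\Hi_{\le N}$, so we assume $B=X$ and $g>0$.

The matrices of $H$ and $X$ in the basis $\ket n\otimes e_{\pm1}$ are real. With
$\check u(s)=u(t-s)$, it follows that
$\norm{\Upsilon_t^{\check u}\Psi_0-\overline\Psi}=\norm{\Upsilon_t^u\Psi-\Psi_0}$.
To bound $T_U$ from above, we may thus steer the unit vectors of $\Hi_{\le N}$
towards $\Psi_0$.

For $\alpha\in\C$ set
\[
D(\alpha)=e^{\alpha a^\dagger-\bar\alpha a},\qquad
V(\alpha)=g(\alpha\sigma^\dagger+\bar\alpha\sigma),
\]
so that $D(\alpha)^\dagger aD(\alpha)=a+\alpha$ and $\norm{V(\alpha)}=g|\alpha|$.
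Let $\alpha(t)$ be any solution of $\iu\dot\alpha=\omega\alpha+u/\sqrt2$.
Differentiation gives the familiar formula for the displaced frame,
\begin{equation}\label{frame}
\Upsilon^u_t=e^{\iu\vartheta(t)}D(\alpha(t))\,\widetilde\Upsilon_t\,D(-\alpha(0)),
\end{equation}
where $\vartheta$ is real and $\widetilde\Upsilon_t$ is the propagator of
$H+V(\alpha(t))$. By this formula and the Dyson series, $\Upsilon_t^u$ preserves
the Schwartz space and extends strongly continuously to $u\in L^1$. When $U$ is
an interval, we may therefore use piecewise continuous controls without changing
$T_U$. All states below are Schwartz functions of norm one.

\subsection{The lower bound}
Let $\phi(t)$ evolve from $\Psi_0$ under $H$ or under $K$, plus an arbitrary
time-dependent Hermitian matrix. Then
$\frac{d}{dt}\norm{a^\dagger\phi}^2=g\langle\phi,Q\phi\rangle$, where
$Q=\iu(a\sigma^\dagger-a^\dagger\sigma)$. Since $Q^2=C\le aa^\dagger$, we get
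\begin{equation}\label{speed}
\norm{a^\dagger\phi(t)}\le1+gt/2 .
\end{equation}
By \eqref{frame}, the state $\Psi=\Upsilon^u_t\Psi_0$ thus satisfies
$\norm{(a^\dagger-\bar\alpha)\Psi}\le1+gt/2$ for some $\alpha\in\C$.

Suppose that $\Psi$ is within $\eps$ of $\Psi_N=\ket N\otimes e_{-1}$. Put
$\chi=(a^\dagger-\bar\alpha)\Psi_N$ and $\rho=\norm\chi^2=N+1+|\alpha|^2$. One
computes $\norm{(a-\alpha)\chi}^2=\rho^2+(2N+1)|\alpha|^2\le4\rho^2$. Hence
\[
\sqrt\rho\,(1+gt/2)\ge|\langle(a-\alpha)\chi,\Psi\rangle|\ge\rho(1-2\eps),
\]
and the lower bound follows from $\rho\ge N$.

\subsection{The upper bound}
Let $\Gr_T$ be the set of unitaries which, for every $T'>T$, are strong limits of
propagators of duration at most $T'$. These sets are strongly closed in the
unitary group, and
\[
\Gr_T\Gr_{T'}\subset\Gr_{T+T'},\qquad \bigcap_{T>0}\Gr_T=\Gr_0 .
\]
We use the fact that convergence of self-adjoint operators on a common core, here
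the Schwartz space, implies strong convergence of their unitary groups
\cite[Theorems VIII.21 and VIII.25]{RS}.

We first show that $\Gr_0$ contains $\1\otimes\mathrm U(2)$. The constant control
$r/t$ on $[0,t]$, with $t\to0$, gives $e^{-\iu rX}\in\Gr_0$. With
$Y=\omega P-g\sigma_y/\sqrt2$, we have
\[
e^{-\iu rX/t}e^{-\iu tH}e^{\iu rX/t}
=e^{-\iu\omega r^2/(2t)}e^{-\iu(tH+rY)}\in\Gr_t .
\]
For $r\neq0$, let $t\to0$ along a sequence on which the scalar factor has a
prescribed value. This shows that $\Gr_0$ contains all $e^{\iu rY}$ and all
phases. If $rg/\sqrt2\in2\pi\mathbb Z$, then $e^{\iu rY}=e^{\iu r\omega P}$, and
\[
e^{\iu rY}He^{-\iu rY}=H+r\omega(\omega X+g\sigma_x/\sqrt2)+r^2\omega^3/2 .
\]
Letting $r\to\pm\infty$ and $t\to0$ with $rt$ fixed, we obtain
$e^{\iu s(\omega X+g\sigma_x/\sqrt2)}\in\Gr_0$ for all $s\in\R$. Hence
$e^{\iu s\sigma_x}\in\Gr_0$. Conjugation by a suitable $e^{\iu rY}$ gives
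$e^{\iu s\sigma_z}\in\Gr_0$, and the claim follows. By Trotter's formula we also
have $e^{-\iu t(H-\Delta\sigma_z/2)}\in\Gr_t$.

We can now follow \cite{LE}. Let $\Psi\in\Hi_{\le n}$, $n\geq 1$, have components
$p$ on $\ket{n-1}\otimes e_1$ and $q$ on $\ket n\otimes e_{-1}$. After a rotation
$e^{\iu s\sigma_z}$, we may assume that $q$ and $\iu p$ have the same argument.
Under $H-\Delta\sigma_z/2$, the second component becomes
\[
e^{-\iu\omega nt}\big(q\cos(g\sqrt n\,t)-\iu p\sin(g\sqrt n\,t)\big),
\]
which vanishes at some $t\le\pi/(2g\sqrt n)$. The state then lies in
$\operatorname{Span}\{\ket k\}_{k<n}\otimes\C^2$. An element of $\mathrm U(2)$
removes its component on $\ket{n-1}\otimes e_1$, and brings it into
$\Hi_{\le n-1}$. By induction, every unit vector of $\Hi_{\le N}$ is mapped to
$\Psi_0$ by an element of $\Gr_T$, where
$T=\sum_{n=1}^N\pi/(2g\sqrt n)<\pi\sqrt N/g$. \qed

\section{Proof of Theorem \ref{thm:bounded}}

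In this section $U=[-c,c]$. The constants implied by $O(\cdot)$, $\lesssim$ and
$\gtrsim$ depend only on $\omega,\Omega,g,c$, and in Section~\ref{sec:count} also
on $\eps$.

\subsection{Counting the reachable states}\label{sec:count}
Let $\eta=(1-\eps)/3$, and choose $\kappa\ge1$ with $2(gc)^2\kappa^{-3}\le\eta^2$.
Let $T\ge2$ and $q=\lceil\kappa T^{4/3}\rceil$. Consider a control of duration
$t\le T$, and use \eqref{frame} with $\alpha(0)=0$. The function
$\beta(s)=e^{\iu\omega s}\alpha(s)$ is $c$-Lipschitz, and
$\widetilde\Upsilon_t=e^{-\iu\omega tC}R$, where $R$ is the propagator of
$K+V(\beta(s))$ on $[0,t]$.

Put $h=t/q$, $\beta_j=\beta(jh)$ and $K_j=K+V(\beta_j)$. Take independent random
variables $s_0,\dots,s_{q-1}$, uniform in $[0,h]$, and define
\[
\Gamma_j=e^{-\iu s_j'K_j}e^{-\iu V(\delta_j)}e^{-\iu s_jK_j},\qquad
s_j'=h-s_j,\quad \delta_j=h\big(\beta(jh+s_j)-\beta_j\big).
\]
Expand the middle factor to first order and take the expectation. The result is
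the first-order Dyson expansion, around $K_j$, of the exact propagator on
$[jh,(j+1)h]$. Each of the two remainders has norm at most $(gch^2)^2/2$. By
independence, the unitary $\Gamma=\Gamma_{q-1}\cdots\Gamma_0$ satisfies
$\norm{\mathbb E\Gamma-R}\le q(gch^2)^2\le\eta^2/2$. Therefore
\[
\mathbb E\norm{\Gamma\Psi_0-R\Psi_0}^2
=2-2\operatorname{Re}\langle R\Psi_0,\mathbb E\Gamma\,\Psi_0\rangle\le\eta^2 .
\]
So $\Upsilon_t^u\Psi_0$ is within $\eta$ of a vector
$e^{\iu\vartheta}D(\alpha)e^{-\iu\omega tC}\Gamma\Psi_0$. This vector is
determined by $\vartheta\in[0,2\pi]$, $\alpha$, $t$ and the
$s_j,s_j',\beta_j,\delta_j$, that is, by $6q+4$ real parameters of size $O(T)$.

Round all the parameters to a grid of mesh $T^{-p}$. By \eqref{speed}, each
partial product applied to $\Psi_0$, up to the factor preceding $D(\alpha)$, gives
a vector $\phi$ with $\norm{a^\dagger\phi}=O(T)$. To estimate the change of each
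factor on such a vector we use Duhamel's formula, the Weyl relations, the bound
$\norm{(e^{-\iu sA}-\1)\phi}\le|s|\norm{A\phi}$ for generators $A$ of degree at
most one, and
$\norm{(e^{-\iu sC}-\1)\phi}^2\le2|s|\langle\phi,C\phi\rangle$. By telescoping,
the total change is at most $T^{-p/2}$ times a fixed polynomial in $T$. This is
less than $\eta$ for a large $p$ independent of $T$. Hence the states reachable in
time at most $T$ are covered by $\exp(O(T^{4/3}\log T))$ balls of radius $2\eta$.

If $T>T_U(N,\eps)$, the concentric balls of radius $r=\eps+2\eta<1$ cover the
unit sphere of $\Hi_{\le N}\cong\R^{4N+2}$. Each of them meets this sphere inside
a cap $\{x:x\cdot e\ge\sqrt{1-r^2}\}$, with $e$ a unit vector. Such a cap has
normalized measure at most $e^{-(2N+1)(1-r^2)}$ \cite[Lemma 2.2]{Ball}. Thus
$N\lesssim T^{4/3}\log T$, which is the lower bound.

\subsection{Imposing phases on many levels at once}
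For the upper bound we lower the mean number of excitations
$\En(\Psi)=\langle\Psi,C\Psi\rangle$, one dyadic scale at a time. We shall use
\begin{equation}\label{energy}
\sqrt{\En(D(\alpha)\Psi)}\le\sqrt{\En(\Psi)}+|\alpha|,\qquad
\norm{(D(\alpha)-\1)\Psi}\le2|\alpha|\sqrt{\En(\Psi)+1},
\end{equation}
and the fact that $|\dot\En|\le\norm{[V(\alpha),C]}=g|\alpha|$ along
$\widetilde\Upsilon_t$. Let $\ell$ be a sufficiently large integer, and put
\[
M=2^\ell,\qquad M'=3\ell^4M,\qquad \tau=\ell^{20}M,\qquad F_n=f_n+f_{n+1}.
\]
Call an integer $k\ge1$ \emph{resonant} if $|F_n-F_k-2\omega|<\omega/(4k)$ for
some $n\ge1$. Let $\mathcal K$ be the set of non-resonant integers in $[M/4,M']$.

\begin{lemma}\label{lem:phase}
Given real numbers $\varphi_k$, $k\in\mathcal K$, let $\Phi$ be the unitary which
multiplies $\ket{k+1,+}$ by $e^{\iu\varphi_k}$ and $\ket{k,-}$ by
$e^{-\iu\varphi_k}$, and fixes the other vectors of the eigenbasis. There are a
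control $u:[0,2\tau]\to U$ and $\vartheta\in\R$ such that, whenever
$\En(\Psi)\le2M$,
\[
\norm{\Upsilon^u_{2\tau}\Psi-e^{\iu\vartheta}\Phi e^{-2\iu\tau H}\Psi}
\lesssim\ell^{-14},\qquad
\En(\Upsilon^u_{2\tau}\Psi)\le\En(\Psi)+O(\ell^3\sqrt M).
\]
\end{lemma}

\begin{proof}
Let $\xi_k=\omega+F_k=E_{k+1,+}-E_{k,-}$. For signs $\zeta_k=\pm1$, put
$w_k=\pi F_k\zeta_k/(\sqrt2\,g\gamma_k)$, with $\gamma_k$ as in \eqref{elements}.
On $[0,\tau]$ we take
\begin{align*}
u(t)&=\frac1\tau\sum_{k\in\mathcal K}
\big(w_ke^{-\iu\xi_kt}+\bar w_ke^{\iu\xi_kt}\big),\\
\alpha(t)&=\frac1{\sqrt2\,\tau}\sum_{k\in\mathcal K}
\Big(\frac{w_k}{\xi_k-\omega}e^{-\iu\xi_kt}
-\frac{\bar w_k}{\xi_k+\omega}e^{\iu\xi_kt}\Big).
\end{align*}
On $[\tau,2\tau]$ we use the same formulas with $\zeta_k$ replaced by
$\zeta_k'=-e^{\iu\varphi_k}\zeta_k$. On each interval
$\iu\dot\alpha=\omega\alpha+u/\sqrt2$.

The signs can be chosen so that
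\begin{equation}\label{sup}
\norm u_\infty\lesssim M'\sqrt\ell/\tau,\qquad
\norm\alpha_\infty\lesssim\sqrt{M'\ell}/\tau .
\end{equation}
This is the argument of Salem and Zygmund \cite{SZ}. The two sums have at most
$M'$ terms, of size $O(\sqrt{M'})$ and $O(1)$ respectively. For independent
uniform signs, Hoeffding's inequality gives \eqref{sup} at a fixed time outside an
event of probability $O(M^{-10})$. A union bound covers a grid of mesh $M^{-3}$ in
each interval. The bound $|\dot u|+|\dot\alpha|\lesssim M'^2/\tau$ covers the
remaining times. In particular $|u|\le c$ for large $\ell$.

Apply \eqref{frame} on each of the two intervals. By \eqref{energy} and
\eqref{sup}, the two factors $\widetilde\Upsilon$ and the four displacements
increase $\En$ by $O(\sqrt{M'\ell})$ in total, which proves the second assertion.
Deleting the displacements changes the final state by
$O(\norm\alpha_\infty\sqrt M)=O(\ell^{-17})$. It remains to show that the
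propagator of
\[
W(t)=e^{\iu tH}V(\alpha(t))e^{-\iu tH}
\]
on $[0,2\tau]$ is $\Phi+O(\ell^{-14})$ in operator norm. The two intervals are
treated in the same way, and we consider the first.

In the eigenbasis of $H$, the operator $W(t)$ has at most four nonzero entries in
each row and column. The norm of such a matrix is at most four times the supremum
of its entries. An entry which raises $C$ by one has the form
\[
\frac1\tau\sum_{\xi\in\{\pm\xi_k:\,k\in\mathcal K\}}v_\xi\,e^{\iu(\lambda-\xi)t},
\qquad v_\xi=O(1),
\]
where $\lambda$ is the corresponding difference of eigenvalues. Either
$\lambda=\omega\pm F_n$ for some $n$, or $\lambda$ lies in a fixed bounded set.
The remaining entries are the conjugates of these.

Let $W'(t)$ be the self-adjoint operator obtained by keeping, in each entry, only
one term with $\xi$ nearest to $\lambda$. Then $\norm{W'(t)}\lesssim1/\tau$. There
are at most $2M'$ frequencies $\xi$, at mutual distance $\gtrsim M'^{-1/2}$. The
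sum of $|\lambda-\xi|^{-1}$ over the discarded ones is therefore
$O(\ell\sqrt{M'})$, and $\norm{\int_0^t(W-W')}\lesssim\ell\sqrt{M'}/\tau$. By
\eqref{sup}, $\int_0^\tau\norm W\lesssim\sqrt{M'\ell}$. Lemma~\ref{lem:average}
shows that the propagators of $W$ and $W'$ differ by
$O(\ell^{3/2}M'/\tau)=O(\ell^{-14})$.

The entries of $W'$ between $\ket{k,-}$ and $\ket{k+1,+}$, $k\in\mathcal K$, are
constant. They form the operator
\[
W''=\frac\pi{2\tau}\sum_{k\in\mathcal K}
\big(\zeta_k\ket{k+1,+}\bra{k,-}+\bar\zeta_k\ket{k,-}\bra{k+1,+}\big).
\]
In every other entry $|\lambda-\xi|\gtrsim1/M'$. For $\lambda=\omega-F_n$ and
$\xi=-\xi_k$ this holds because $k$ is not resonant. For $\lambda=\omega+F_n$ and
$\xi=\xi_k$ with $n\ne k$, the distance is $\gtrsim M'^{-1/2}$. In all other cases
it is $\gtrsim\sqrt M$. By Lemma~\ref{lem:average} again, the propagators of $W'$
and $W''$ differ by $O(M'/\tau)=O(\ell^{-16})$.

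The planes spanned by $\ket{k+1,+},\ket{k,-}$ are mutually orthogonal. On each of
them, the two intervals together produce
\[
(-\iu)^2\begin{pmatrix}0&\zeta_k'\\ \bar\zeta_k'&0\end{pmatrix}
\begin{pmatrix}0&\zeta_k\\ \bar\zeta_k&0\end{pmatrix}
=\begin{pmatrix}e^{\iu\varphi_k}&0\\0&e^{-\iu\varphi_k}\end{pmatrix}.\qedhere
\]
\end{proof}

\subsection{Removing excitations}

\begin{lemma}\label{lem:cool}
Suppose that $\En(\Psi)\le M$ and $\norm{\1_{C>M/2}\Psi}\ge\ell^{-2}$. There is a
control with values in $U$ and duration $O(\ell^{20}M)$ which lowers $\En$ by an
amount $\gtrsim\ell^{-26}M$.
\end{lemma}

\begin{proof}
Let $I=\N\cap(M/2,2\ell^4M]$. By Markov's inequality,
$\norm{\1_{C>2\ell^4M}\Psi}^2\le\ell^{-4}/2$. We can thus fix $\nu\in\{+,-\}$ so
that, writing $z_n(\chi)=\langle n,\nu|\chi\rangle$ and $z_n=z_n(\Psi)$,
\begin{equation}\label{weight}
\sum_{n\in I}|z_n|^2\ge\ell^{-4}/4 .
\end{equation}
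Set $\Lambda(\chi)=\sum_{n\in I}|z_n(\chi)z_{n+1}(\chi)|$. We first make $\Lambda$
large. We then align the phases to create a large mean field, and finally drive
against this field.

\smallskip
\emph{Step 1: populating adjacent levels.}
Let $s=\ell^{-9}M^{-1/2}$ and $h=s/c$. For $t\in\{0,\pi/(2\omega)\}$, let $\chi_t$
be obtained from $\Psi$ by taking $u=0$ for a time $t$, and then $u=c$ for a time
$h$. In \eqref{frame}, the pulse has $\alpha(0)=0$ and
$\alpha(h)=-\iu s/\sqrt2+O(s^2)$. By \eqref{energy},
$\En(\chi_t)\le\En(\Psi)+O(1)$ and, up to a global phase which we ignore,
\[
\chi_t=e^{-\iu sX}e^{-\iu(t+h)H}\Psi+O(s^2\sqrt M).
\]
Put $y_n=e^{-\iu(t+h)E_{n,\nu}}z_n$. Taylor's formula, the bound
$\norm{\1_{C\le M'}X^2}\lesssim M'$ and \eqref{elements} give, for
$n\in I\cup(I+1)$,
\[
z_n(\chi_t)=y_n-\iu s\sqrt{n/2}\,(y_{n-1}+y_{n+1})+r_n,
\]
where $(\sum_n|r_n|^2)^{1/2}\lesssim s+s^2M'\lesssim\ell^{-14}$. Hence, for
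$n\in I$,
\begin{multline*}
\overline{z_n(\chi_t)}\,z_{n+1}(\chi_t)-\bar y_ny_{n+1}\\
=\iu s\sqrt{n/2}\,\big(|z_{n+1}|^2-|z_n|^2
+\bar y_{n-1}y_{n+1}-\bar y_ny_{n+2}\big)+r_n',
\end{multline*}
with $\sum_{n\in I}|r_n'|\lesssim\ell^{-14}$. In this range
$E_{n+2,\nu}-E_{n,\nu}=2\omega+O(M^{-1/2})$. The last two products in the bracket
thus have opposite signs for the two values of $t$, up to relative errors
$O(M^{-1/2})$. Adding the two identities, taking absolute values and summing, we
get
\[
\ell^{-9}\sum_{n\in I}\big||z_{n+1}|^2-|z_n|^2\big|
\lesssim\Lambda(\chi)+\ell^{-14},
\]
where $\chi$ maximizes $\Lambda$ among $\Psi,\chi_0,\chi_{\pi/(2\omega)}$. Now
$|z_n|^2\le|z_nz_{n+1}|+\big||z_{n+1}|^2-|z_n|^2\big|$. So \eqref{weight} gives
$\ell^{-4}\lesssim\ell^9\Lambda(\chi)+\ell^{-5}$, that is,
$\Lambda(\chi)\gtrsim\ell^{-13}$. We steer $\Psi$ to $\chi$.

\smallskip
\emph{Step 2: aligning the phases.}
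Let $\chi'=e^{-2\iu\tau H}\chi$ and $x_n=z_n(\chi')$. Choose the intersection $J$
of $I$ with a residue class modulo $5$ so that
$\sum_{n\in J}|x_nx_{n+1}|\ge\Lambda(\chi)/5$. Call $n$ \emph{free} if
Lemma~\ref{lem:phase} allows us to prescribe the phase of $\ket{n,\nu}$. This means
$n-1\in\mathcal K$ if $\nu=+$, and $n\in\mathcal K$ if $\nu=-$. By
Lemma~\ref{lem:isolated}, for $n\in J$ at most one of $n-1,n,n+1,n+2$ is not free.

For $\theta\in\R$ and $n\in J$, put $\theta_n=\theta-\arg(\bar x_nx_{n+1})$, with
$\arg0=0$. To the levels $n-1,n,n+1,n+2$ of the branch $\nu$ we assign the phases
\[
(0,0,\theta_n,3\theta_n)\ \text{ if $n+1$ and $n+2$ are free},\qquad
(-3\theta_n,-\theta_n,0,0)\ \text{ otherwise}.
\]
All other levels of this branch receive the phase $0$. This determines an operator
$\Phi_\theta$ as in Lemma~\ref{lem:phase}.

The increment of the phase from level $n$ to level $n+1$ is an affine function of
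$\theta$. On the branch $\nu$ its slope is $1$ if $n\in J$, and is $0$, $2$ or $-3$
otherwise. On the other branch the phases are shifted by one level and change
sign, so the slopes lie in $\{0,-1,-2,3\}$. The error terms in \eqref{elements}
form a bounded operator, and therefore
\[
\frac1{2\pi}\int_0^{2\pi}e^{-\iu\theta}
\langle\Phi_\theta\chi',a\,\Phi_\theta\chi'\rangle\,d\theta
=\sum_{n\in J}\sqrt n\,|x_nx_{n+1}|+O(1).
\]
So $|\langle\Phi_\theta\chi',a\,\Phi_\theta\chi'\rangle|\gtrsim\ell^{-13}\sqrt M$
for some $\theta$. Apply the corresponding control of Lemma~\ref{lem:phase} to
$\chi$, and call the result $\psi$. Both $\psi$ and $\Phi_\theta\chi'$ have
$\En=O(M)$, so their expectations of $a$ differ by $O(\ell^{-14}\sqrt M)$. Thus
$A_0=\langle\psi,a\psi\rangle$ satisfies
\begin{equation}\label{field}
\ell^{-13}\sqrt M\lesssim|A_0|\lesssim\sqrt M,\qquad\text{and}\qquad
\En(\psi)\le\En(\Psi)+O(\ell^3\sqrt M).
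\end{equation}

\smallskip
\emph{Step 3: driving against the mean field.}
Along any trajectory starting from $\psi$, the expectation $A(t)$ of $a$ satisfies
\[
\iu\dot A=\omega A+g\langle\sigma\rangle+u/\sqrt2,\qquad
\dot\En=-\sqrt2\,u\operatorname{Im}A .
\]
Hence $|A(t)-e^{-\iu\omega t}A_0|\le|A_0|/4$ for $t\le t_*=|A_0|/(4g+4c)$. On
$[0,t_*]$ take $u(t)=c\operatorname{sgn}\operatorname{Im}(e^{-\iu\omega t}A_0)$.
Since $t_*\to\infty$ as $\ell\to\infty$, the mean of
$|\operatorname{Im}(e^{-\iu\omega t}A_0)|$ on this interval is at least $|A_0|/2$
for large $\ell$. So $\En$ decreases by at least
$\sqrt2\,c\,t_*|A_0|/4\gtrsim\ell^{-26}M$. This dominates the increase in
\eqref{field}. The total duration is $2\tau+O(\sqrt M)$.
\end{proof}

\subsection{The upper bound}
Start from a unit vector of $\Hi_{\le M}$, and apply Lemma~\ref{lem:cool} as long
as its hypotheses hold. The value of $\En$ after each application remains in
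$[0,M]$, so there are $O(\ell^{26})$ applications. After a time $O(\ell^{46}M)$ the
component of the state on $\{C>M/2\}$ thus has norm less than $\ell^{-2}$. The
state is then within $2\ell^{-2}$ of a unit vector of $\Hi_{\le M/2}$. We design
the next stage for that vector. By unitarity, the errors add up.

Choose $\ell_0$ so large that the lemmas hold for $\ell>\ell_0$, and that
$\sum_{\ell>\ell_0}2\ell^{-2}<\eps/2$. The stages
$\ell=\lceil\log_2N\rceil,\dots,\ell_0+1$ take a time $O(N(\log N)^{46})$. They
bring any unit vector of $\Hi_{\le N}$ within $\eps/2$ of the unit sphere of
$\Hi_{\le2^{\ell_0}}$. This sphere is compact. Applying Theorem~\ref{thm:JC} to a
finite $\eps/4$-net of it, we can steer each of its points within $\eps/2$ of
$\Psi_0$ in a time bounded independently of $N$. Time reversal concludes the proof
of Theorem~\ref{thm:bounded}. \qed

\appendix
\section{Ancillary results}

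The first lemma is a known averaging estimate, see \cite{BFGY}.

\begin{lemma}\label{lem:average}
Let $W_1(t),W_2(t)$, $t\in[0,\tau]$, be strongly continuous families of bounded
self-adjoint operators, with propagators $R_1,R_2$. If
$\norm{\int_0^t(W_1-W_2)}\le\delta$ for all $t\in[0,\tau]$, then
\[
\norm{R_1(\tau)-R_2(\tau)}\le
\delta\Big(1+\int_0^\tau(\norm{W_1}+\norm{W_2})\,dt\Big).
\]
\end{lemma}

\begin{proof}
Integrate by parts in
$R_2(\tau)^\dagger R_1(\tau)-\1=-\iu\int_0^\tau R_2^\dagger(W_1-W_2)R_1\,dt$.
\end{proof}

The second shows that, whatever the value of $g>0$, large resonant integers are
isolated.

\begin{lemma}\label{lem:isolated}
If $k$ is resonant and sufficiently large, then $k+1$, $k+2$ and $k+3$ are not
resonant.
\end{lemma}

\begin{proof}
Regard $F$ as an increasing function of a real variable $x$. As $x\to\infty$,
\[
F(x)\sim2gx^{1/2},\qquad F'(x)\sim gx^{-1/2},\qquad
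F''(x)\sim-\tfrac g2x^{-3/2}.
\]
Suppose that $|F_n-F_k-2\omega|<\omega/(4k)$. Then $n\sim k$ and
$n-k\sim2\omega\sqrt k/g$ as $k\to\infty$. For $j\in\{1,2,3\}$,
\[
(F_{n+j}-F_{k+j})-(F_n-F_k)=\int_0^j\!\!\int_k^nF''(x+y)\,dx\,dy
\sim-\frac{j\omega}k .
\]
So $|F_{n+j}-F_{k+j}-2\omega|$ lies between $\omega/(2k)$ and $4\omega/k$ for large
$k$. For $n'\ne n+j$ we have $|F_{n'}-F_{n+j}|\gtrsim k^{-1/2}$, and hence
$|F_{n'}-F_{k+j}-2\omega|\gtrsim k^{-1/2}$. Thus $k+j$ is not resonant.
\end{proof}

\end{document}
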